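# On the tradeoff of service cost, utility, and delay for the state dependent M/M/1 queue with arbitrary convex cost and concave utility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an M/M/1 queue whose service rate, arrival rate, or both are controlled within compact intervals. Let $Q^*(V)$ be the minimum average queue length when cost or utility must stay within $V$ of its value at a nominal rate, interior to each controlled interval. The cost is convex, the utility is concave, and both are continuous and strictly increasing. Earlier work treats functions that are piecewise linear or have a nonzero second derivative at the nominal rate.

Without either assumption, we prove that $\Phi(V)/2\le Q^*(V)\le\Phi(V)$ for every $V>0$, where $\Phi$ comes from an explicit recursion. Both constants are sharp, and history dependent policies are allowed. We then show that a single integral gives the order of $Q^*(V)$ as $V\downarrow0$. With one controlled rate, we determine exactly which orders of growth occur. Joint control improves on the better single control by a factor of order at most $\log(1/V)/\log\log(1/V)$, and this factor is attained.

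For power laws, corners, and linear pieces we also find the leading constants. In particular, for joint control with nonzero second derivatives the order is $1/\sqrt V$, not $\log(1/V)$ as previously stated.

## 1 Introduction

A queue can be kept short by serving faster, which costs more, or by admitting fewer customers, which earns less. We study this tradeoff in the model of Vineeth and Mukherji [14]. Service at rate $\mu$ costs $c(\mu)$ per unit time, and arrivals at rate $\lambda$ earn $u(\lambda)$ per unit time. With $\overline Q,\overline C,\overline U$ denoting average queue length, cost, and utility, the problem is

$$\text{minimize }\overline Q\quad\text{such that}\quad \overline C\le c_c\ \text{ and }\ \overline U\ge u_c. \tag{1}$$

Let $V$ be the distance of the constraints from infeasibility, and let $Q^*(V)$ be the optimal value. The bounds in [14] distinguish four behaviours as $V\downarrow0$: bounded, $\log(1/V)$, $1/\sqrt V$, and $1/V$. We replace this list by formulas valid for all continuous, strictly increasing, convex $c$ and concave $u$.

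The results also sharpen the listed cases. In the numerical example of [14], $c$ interpolates $\mu^2$ linearly between $0,0.2,0.4,0.5,0.6,0.8,1$. For fixed arrival rates $0.39$, $0.40$, and $0.41$, we obtain respectively

$$Q^*(V)\sim\frac{\log(1/V)}{\log1.95},\qquad Q^*(V)\sim\frac{0.06}{V},\qquad Q^*(V)\sim\frac{\log(1/V)}{\log1.025}.$$

### 1.1 Related work

Stidham and Weber [11], George and Harrison [5], Ata [1], and Ata and Shneorson [2] establish monotonicity of optimal rates in Lagrangian versions of such problems. The papers [1, 2, 5] solve the optimality equations by recursions involving convex conjugates. Our recursion is of this type, with the holding cost removed. The new point is that it determines the constrained minimum of $\overline Q$ within a factor of two.

Square root and logarithmic tradeoffs for discrete time queues go back to Berry and Gallager [4] and Neely [8]. Huang and Neely [6] relate these two scales to smooth and polyhedral dual functions. Our integral formula shares their viewpoint that the shape of the dual function decides the tradeoff.

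For the present model, [14] and the thesis [13] give order bounds, mainly for monotone policies. With service control and $c''>0$, the bounds are $\Omega(V^{-1/2})$ and $O(V^{-1/2}\log(1/V))$.

The closest later work is by Qu and Varma [9], on arrival control with unit service rate. For sufficiently smooth, strictly concave rewards with $u''(1)<0$, they prove that, for small $V$,

$$\sqrt{|u''(1)|/(8V)}\le Q^*(V)\le\sqrt{7|u''(1)|/V}.$$

In the logarithmic case their bounds have, in general, different leading constants. They also treat nonconcave rewards, which we do not. They view the utility loss as a divergence between the stationary distribution and its shift, and the same idea underlies our proof of Theorem 4.5(a).

Kim and Randhawa [7] analyse the smooth pricing problem through diffusion control. The Airy eigenvalue problem that appears in our quadratic case is classical [12]. Bergquist and Elmachtoub [3] give nonasymptotic guarantees for static prices. Those guarantees give up a fraction of the revenue, whereas our bounds keep the constraints exactly.

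### 1.2 Overview and contributions

Sections 2 and 3 set up the model and the standing assumptions: compact rate intervals, an interior nominal rate, and conditions C1 and U1. Under these assumptions we prove the following.

1. A formula for $Q^*(V)$ within a factor of two, for every $V>0$ (Theorem 4.3).
2. An integral formula for its order as $V\downarrow0$ (Theorem 4.4).
3. Leading constants under additional local assumptions, which cover all cases analysed in [14] (Theorem 4.5 and Proposition 5.2).
4. All possible orders of growth when one rate is controlled (Theorem 5.1).
5. A correction of the joint control result of [14], and the largest possible order of the gain from joint control (Section 6).

### 1.3 Notation and conventions

Unless stated otherwise, $O,\Omega,\Theta,o$, and $\sim$ refer to $V\downarrow0$. Implied constants and generic constants $C$ may depend on the instance, but not on $V$. We write $x^+=\max(x,0)$, and $f'_\pm$ for one-sided derivatives. Logarithms are natural.

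## 2 System model

The rate sets are $\mathcal X_\lambda=[\lambda_{\min},\lambda_{\max}]$ and $\mathcal X_\mu=[\mu_{\min},\mu_{\max}]$, both contained in $[0,\infty)$. The queue length $Q(t)$ starts from a fixed state and jumps by $+1$ and $-1$ with intensities $\lambda(t)$ and $\mu(t)$.

A policy chooses these intensities predictably, possibly using the history and randomization. It must have $\lambda(t)\in\mathcal X_\lambda$ at all times, $\mu(t)\in\mathcal X_\mu$ when the queue is nonempty, and $\mu(t)=0$ when it is empty. We assume:

**C1.** $c$ is continuous, convex, and strictly increasing on $[0,\mu_{\max}]$, with $c(0)=0$.

**U1.** $u$ is continuous, concave, and strictly increasing on $\mathcal X_\lambda$.

The quantities $\overline Q$ and $\overline C$ are the upper limits of the expected time averages of $Q(t)$ and $c(\mu(t))$. The quantity $\overline U$ is the lower limit of the expected time average of $u(\lambda(t))$.

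## 3 Problem formulation

Fix a nominal rate $\nu>0$ and a slack $V>0$. We keep the names used in [14].

**Definition 3.1.** $Q^*(V)$ is the infimum of $\overline Q$ over all policies in one of the following problems.

- **$\mu$-CHOICE.** Here $\mathcal X_\lambda=\{\nu\}$ and $0=\mu_{\min}<\nu<\mu_{\max}$. The constraint is $\overline C\le c(\nu)+V$.
- **$\lambda$-CHOICE.** Here $\mathcal X_\mu=\{\nu\}$ and $\lambda_{\min}<\nu<\lambda_{\max}$. The constraint is $\overline U\ge u(\nu)-V$. Cost plays no role, and we set $c\equiv0$.
- **$\lambda\mu$-CHOICE.** Here $0=\mu_{\min}<\nu<\mu_{\max}$ and $\lambda_{\min}<\nu<\lambda_{\max}$. The constraints are $\overline C\le c(\nu)+V$ and $\overline U\ge u(\nu)$.

We call $c$ or $u$ *controlled* if the corresponding rate set is not a single point.

**Definition 3.2.** A *triple* consists of a distribution $\pi$ on $\{0,1,\dots\}$, rates $\lambda_q\in\mathcal X_\lambda$, and rates $\mu_0=0$ and $\mu_q\in\mathcal X_\mu$ for $q\ge1$, such that

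$$\pi_q\lambda_q=\pi_{q+1}\mu_{q+1}\qquad(q\ge0). \tag{2}$$

Its performance measures are $\mathbb EQ$, $\mathbb Ec(\mu_Q)$, and $\mathbb Eu(\lambda_Q)$, where $Q\sim\pi$.

As in [14], a policy is *admissible* if its rates depend only on the queue length, $\lambda_q$ is nonincreasing, $\mu_q$ is nondecreasing, and it is stable. Stability means that there is one positive recurrent class, reached from every state at finite expected cost.

For $\kappa\ge0$, put $b(\lambda)=c(\nu)+V+\kappa(u(\lambda)-u(\nu))$. Let $Q^*_\kappa(V)$ be the value of

$$\text{RELAX}(\kappa):\qquad\text{minimize }\mathbb EQ\text{ over triples with }\mathbb Ec(\mu_Q)\le\mathbb Eb(\lambda_Q).$$

Set $\mathcal K=\{1\}$ for the first two problems and $\mathcal K=[0,\infty)$ for the third.

**Lemma 3.3.** *Each problem in Definition 3.1 has the same finite value over policies and over triples. Each of these problems, and each RELAX$(\kappa)$, has an optimal admissible policy whose recurrent class contains $0$. Moreover, $Q^*(V)=\sup_{\kappa\in\mathcal K}Q^*_\kappa(V)$.*

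The proof, in Appendix A.1, uses standard arguments. Thus our results apply both to (1) and to its restriction to admissible policies in [14].

## 4 Analysis of the three problems

### 4.1 Lower and upper bounds for every $V$

Fix $\kappa$ and $V$. For $w\in\mathbb R$ define

$$A(w)=\min_{\lambda\in\mathcal X_\lambda}\{\lambda w-b(\lambda)\},\qquad B(w)=\max_{\mu\in\mathcal X_\mu}\{\mu w-c(\mu)\},\qquad D=B-A.$$

Both $A$ and $B$ are continuous and nondecreasing, and $D$ is convex. Choosing both rates equal to $\nu$ gives

$$A(w)+V\le\nu w-c(\nu)\le B(w), \tag{3}$$

so $D\ge V$. Starting from $y_0=0$, let

$$w_{k+1}=\min\{w:A(w)\ge y_k\},\qquad y_{k+1}=B(w_{k+1}). \tag{4}$$

If the set is empty, all later terms are $+\infty$. Otherwise $A(w_{k+1})=y_k$, and so $y_{k+1}-y_k=D(w_{k+1})\ge V$. Finally, let

$$r_k=\sup_w\frac{(A(w)-y_k)^+}{D(w)},\qquad \Phi_\kappa(V)=\min_{k\ge0}(k+r_k),\qquad\Phi(V)=\sup_{\kappa\in\mathcal K}\Phi_\kappa(V).$$

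Each $r_k$ is finite, because $D$ grows linearly as $w\to\infty$.

**Lemma 4.1.** *Every feasible triple for RELAX$(\kappa)$ satisfies $\Pr\{Q>k\}\ge r_k\pi_k$ for all $k\ge0$.*

**Lemma 4.2.** *Some feasible triple for RELAX$(\kappa)$ has $\mathbb EQ\le\Phi_\kappa(V)$.*

Both lemmas are proved in Appendix A.2.

**Theorem 4.3.** *For each of the three problems and every $V>0$,*

$$\tfrac12\Phi(V)\le Q^*(V)\le\Phi(V).$$

*Neither constant can be improved uniformly over instances.*

*Proof.* By Lemma 4.1, every feasible triple for RELAX$(\kappa)$ with finite mean satisfies

$$\mathbb EQ=\sum_k\Pr\{Q>k\}\ge\sum_k\pi_k(\Phi_\kappa-k)=\Phi_\kappa-\mathbb EQ.$$

With Lemma 4.2, this gives $\Phi_\kappa/2\le Q_\kappa^*\le\Phi_\kappa$. Now take the supremum over $\kappa$ and use Lemma 3.3.

For $\mu$-CHOICE with $c(\mu)=\mu$, both $Q^*$ and $r_0$ equal $\nu/(\mu_{\max}-\nu)$, so $Q^*=\Phi$. At a corner of $c$, Appendix A.6 shows that $Q^*/\Phi\to1/2$. ∎

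### 4.2 Asymptotic behaviour of the tradeoff curve

Define the nonnegative convex functions

$$H_c(w)=\max_{\mu\in\mathcal X_\mu}\{(\mu-\nu)w-c(\mu)+c(\nu)\},\qquad H_u(w)=\max_{\lambda\in\mathcal X_\lambda}\{u(\lambda)-u(\nu)-(\lambda-\nu)w\}.$$

Each vanishes identically if its rate is fixed. For $\kappa>0$ we have $D(w)=V+H_c(w)+\kappa H_u(w/\kappa)$. For the controlled functions, put

$$z_c=\max\{w:H_c(w)\le V\},\qquad z_u=\max\{w:H_u(w)\le V\}.$$

Take $(z,\kappa)$ to be $(z_c,1)$ for $\mu$-CHOICE, $(z_u,1)$ for $\lambda$-CHOICE, and $(z_c,z_c/z_u)$ for $\lambda\mu$-CHOICE.

**Theorem 4.4.** *For each of the three problems,*

$$Q^*(V)=\Theta(1+\Psi(V)),\qquad\text{where}\quad\Psi(V)=\int_{c(\nu)/\nu}^{z}\frac{dw}{V+H_c(w)+\kappa H_u(w/\kappa)}.$$

Appendix A.4 contains the proof. Up to constants, the integral counts the steps that (4) needs to pass $z$.

### 4.3 Leading constants

For the controlled functions write $\sigma=c'_+(\nu)$ and $\tau=u'_-(\nu)$. Both are positive. Let $\kappa_0=\sigma/\tau$ for $\lambda\mu$-CHOICE and $\kappa_0=1$ otherwise. For $\alpha>1$ define

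$$K_\alpha=\inf_\chi\ \alpha\left(\int_0^\infty x\chi^\alpha\,dx\right)\left(\int_0^\infty|\chi'|^\alpha\,dx\right)^{1/\alpha},$$

where $\chi\ge0$ is locally absolutely continuous, $\chi(0)=0$, and $\int\chi^\alpha=1$. Also define, when the limits exist,

$$a_c=\lim_{x\to0}\frac{c(\nu+x)-c(\nu)-\sigma x}{|x|^\alpha},\qquad a_u=\lim_{x\to0}\frac{u(\nu)+\tau x-u(\nu+x)}{|x|^\alpha}.$$

If a function has a corner at $\nu$ or is not controlled, we set its coefficient to $\infty$ instead.

**Theorem 4.5.** *The following statements hold for each of the three problems.*

**(a) Power laws.** *Suppose that, for some $\alpha>1$, the coefficients $a_c,a_u$ exist in $(0,\infty]$ and are not both infinite. With $0\cdot\infty=0$,*

$$Q^*(V)\sim K_\alpha\,\nu\left(\frac aV\right)^{1/\alpha},\qquad a=\min_{0\le t\le1}\{(1-t)^\alpha a_c+t^\alpha\kappa_0a_u\}.$$

*Here $1\le K_\alpha<\infty$. Also $K_2=4(\zeta/3)^{3/2}$, where $-\zeta=-2.3381\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$.*

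**(b) Corners.** *Suppose that every controlled function has a corner at $\nu$. Let $\Delta_c=c'_+(\nu)-c'_-(\nu)$ and $\Delta_u=u'_-(\nu)-u'_+(\nu)$, with value $\infty$ for an uncontrolled function. Then*

$$Q^*(V)\sim\frac{\nu\Delta}{2V},\qquad\Delta=\min(\Delta_c,\kappa_0\Delta_u).$$

**(c) Linear pieces.** *Suppose that each controlled function is either affine near $\nu$ or has a supporting line touching it only at $\nu$, and that at least one is affine near $\nu$. Let $\mu_-$ be the left endpoint of the affine piece of $c$ around $\nu$, and $\lambda_+$ the right endpoint of that of $u$. Use the value $\nu$ for a function that is uncontrolled or not affine near $\nu$. If $\mu_->0$, then*

$$Q^*(V)\sim\frac{\log(1/V)}{\log(\lambda_+/\mu_-)}.$$

The three parts are proved in Appendices A.5–A.7. If $\mu_-=0$ in (c), then $Q^*$ is bounded. Indeed, the constant rates $\lambda=\nu$ and $\mu=\nu+\epsilon$, with $\epsilon$ small, are feasible for every $V$.

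## 5 Analysis of $\mu$-CHOICE and $\lambda$-CHOICE

### 5.1 All possible orders of growth

Call $G:(0,1]\to(0,\infty)$ *moderate* if $G(V)$ is nonincreasing and $VG(V)$ is nondecreasing.

**Theorem 5.1.** *For every instance of $\mu$-CHOICE, $Q^*=\Theta(G)$ for some moderate $G$. Conversely, every moderate $G$ is the order of $Q^*$ for some instance. The same two statements hold for $\lambda$-CHOICE, with the moderate functions that are $\Omega(\log(1/V))$.*

Appendix A.8 contains the proof. Every power $V^{-\beta}$ with $0<\beta\le1$ therefore occurs. With service control, $\log\log(1/V)$ occurs too.

Strict convexity alone does not force polynomial growth. Suppose that, in $\mu$-CHOICE, $c(\nu+x)-c(\nu)-\sigma x=e^{-1/|x|}$ near $x=0$. Then $H_c(\sigma\pm p)=\Theta(p/\log(1/p))$ as $p\downarrow0$, and Theorem 4.4 gives $Q^*=\Theta(\log^2(1/V))$.

### 5.2 The previously studied cases

For $\mu$-CHOICE with $c''(\nu)>0$, Theorem 4.5(a) gives

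$$Q^*(V)\sim\nu\sqrt{\frac{8\zeta^3}{27}\cdot\frac{c''(\nu)}V},\qquad\frac{8\zeta^3}{27}=3.787\ldots \tag{5}$$

For $\lambda$-CHOICE with $u''(\nu)<0$, replace $c''$ by $|u''|$. This is the exact value between the constants $1/8$ and $7$ of [9].

In the bounded case, [14, Lemmas 4.4 and 4.9] leave a gap in the rate of convergence. The next result, proved in Appendix A.9, closes it.

**Proposition 5.2.** *For $\mu$-CHOICE, suppose that $c(\mu)=\sigma\mu$ on $[0,\bar\mu]$, where $\nu<\bar\mu<\mu_{\max}$, and that $\bar\Delta=c'_+(\bar\mu)-\sigma>0$. Then*

$$\frac{\nu}{\bar\mu-\nu}-Q^*(V)\sim\frac{V\log(1/V)}{\bar\Delta\,(\bar\mu-\nu)\log(\bar\mu/\nu)}.$$

## 6 Analysis of $\lambda\mu$-CHOICE

### 6.1 Smooth cost and utility

Theorem 4.5(a) with $\alpha=2$ gives the following.

**Corollary 6.1.** *For $\lambda\mu$-CHOICE with $c''(\nu)>0>u''(\nu)$,*

$$Q^*(V)\sim\nu\sqrt{\frac{8\zeta^3}{27V}}\left(\frac1{c''(\nu)}+\frac{u'(\nu)}{c'(\nu)|u''(\nu)|}\right)^{-1/2}.$$

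**Remark 6.2.** This contradicts [14, Lemma 6.3 and Proposition 6.5], which state the order $\log(1/V)$ for strictly concave $u$. The policy used there has arrival rates $\nu\pm\epsilon$ with $\epsilon$ fixed. It loses a fixed amount of utility through concavity. The first order gain meant to cover this loss tends to zero with $V$, so the policy eventually violates the utility constraint.

For linear $u$ and strictly convex $c$, the logarithmic order is correct. Theorem 4.5(c) gives its constant, $1/\log(\lambda_{\max}/\nu)$.

### 6.2 The gain from joint control

Given an instance of $\lambda\mu$-CHOICE, fix either rate at $\nu$ to obtain the two single control problems. Let $Q^*_{\rm one}(V)$ be the smaller of their optimal values.

**Theorem 6.3.** *For every instance of $\lambda\mu$-CHOICE,*

$$\frac{Q^*_{\rm one}(V)}{Q^*(V)}=\Omega(1)\qquad\text{and}\qquad\frac{Q^*_{\rm one}(V)}{Q^*(V)}=O\!\left(\frac{\log(1/V)}{\log\log(1/V)}\right).$$

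*Each of the two orders is attained by some instance.*

Appendix A.10 contains the proof.

## 7 Discussion

By Jensen's inequality, every feasible triple has throughput $\nu+O(V)$. Little's law then shows that the minimum average delay over stable stationary policies is $(1+O(V))Q^*(V)/\nu$. Our asymptotic results therefore transfer to delay.

The three general results have different strengths. Theorem 4.3 has universal constants and holds for every $V$. Theorem 4.4 is easier to evaluate, but its constants depend on the instance. Theorem 4.5 is asymptotically exact, but needs its local assumptions. All proofs rely on the balance equations (2), and we make no claim for batch arrivals or nonexponential service.

## 8 Summary and Conclusions

Under C1 and U1, the tradeoff curve is determined within a factor of two, and its order is given by one integral. The table compares our results with those of [9, 14]. Second derivatives are evaluated at $\nu$.

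| Setting | Results in [9, 14] | This paper |
|---|---|---|
| General $c,u$ | Special cases only | $\Phi/2\le Q^*\le\Phi$ and $Q^*=\Theta(1+\Psi)$ |
| One controlled rate | Four types of behaviour | All possible orders |
| $\mu$-CHOICE, $c''>0$ | Logarithmic gap | Leading constant (5) |
| $\lambda$-CHOICE, $u''<0$ | Gap of factor $\sqrt{56}$ | Leading constant |
| Piecewise linear, unbounded cases | Orders, and bounds on some constants | Leading constants |
| $\mu$-CHOICE, piecewise linear, bounded case | Gap in the convergence rate | Exact rate and constant |
| Joint control, $c''>0>u''$ | Stated as $\Theta(\log(1/V))$ | $\Theta(V^{-1/2})$, with constant |

## Appendix A: Proofs

### A.1 Proof of Lemma 3.3

*From policies to triples.* If $\overline Q<\infty$, the expected occupation measures of $(Q(t),\lambda(t),\mu(t))$ on $[0,T]$ are tight as $T\to\infty$. Take a subsequential limit, and replace the rates by their conditional means given $Q$. The numbers of upward and downward crossings of an edge differ by at most one, so (2) holds. By Fatou's lemma and Jensen's inequality, this triple is at least as good as the policy in all three measures.

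*Existence and duality.* We *mix* triples by averaging their distributions and their fluxes $\pi_q\lambda_q$. By Jensen's inequality, the mixture performs at least as well as the corresponding average.

A sequence of triples with bounded means has a subsequence converging pointwise to a triple. Along it, cost and utility converge and the mean is lower semicontinuous. For small $\epsilon$, the constant rates $(\lambda,\mu)=(\nu,\nu+\epsilon)$, $(\nu-\epsilon,\nu)$, and $(\nu+\epsilon,\nu+2\epsilon)$ are strictly feasible for the respective problems and their relaxations.

Optimal triples and Lagrange multipliers $\beta_1,\beta_2\ge0$ therefore exist. For $\lambda\mu$-CHOICE, every triple satisfies

$$\mathbb EQ+\beta_1(\overline C-c(\nu)-V)-\beta_2(\overline U-u(\nu))\ge Q^*.$$

If $\beta_1>0$, this gives $Q^*_{\beta_2/\beta_1}\ge Q^*$. If $\beta_1=0$, it gives $Q^*_\kappa\ge Q^*-\beta_2(c(\nu)+V)/\kappa$ for all $\kappa>0$. Since always $Q^*_\kappa\le Q^*$, the supremum formula follows. For the other two problems it is immediate.

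*Admissibility.* An optimal triple minimizes $\mathbb Eh_Q$ over all triples, where $h_q=q+\beta_1c(\mu_q)-\beta_2u(\lambda_q)$. Call the minimum $\xi$.

Edges of zero flux split the support into blocks, each of which is a triple after normalization. A block starting above $0$ can be shifted down, so its value exceeds $\xi$. Hence there is just one block, $\{0,\dots,N\}$, with $N\le\infty$.

For $q<N$, define $v_{q+1}$ by $\pi_q\lambda_qv_{q+1}=\sum_{j\le q}\pi_j(\xi-h_j)$. Omitting terms with zero rate, we have on the support

$$h_q+\lambda_qv_{q+1}-\mu_qv_q=\xi. \tag{6}$$

Change one positive rate at $q$ to another allowed positive value. The new distribution $\pi'$ is proportional to $\pi$ on each side of the affected edge. Direct summation shows that $\mathbb Eh_Q$ changes by $\pi'_q$ times the change in the left side of (6).

It follows that $\lambda_q$ for $q<N$ attains $\hat A(v_{q+1})$, and $\mu_q$ for $1\le q\le N$ attains $\hat B(v_q)$, where

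$$\hat A(v)=\min_\lambda\{\lambda v-\beta_2u(\lambda)\},\qquad\hat B(v)=\max_\mu\{\mu v-\beta_1c(\mu)\}.$$

Both functions are nondecreasing, and $q+\hat A(v_{q+1})-\hat B(v_q)=\xi$ for $1\le q<N$.

Suppose that $v_{q+1}\le v_q$ for some such $q$. By induction, $\hat A(v_{j+1})\le\hat A(v_j)-1$ and $v_{j+1}<v_j$ for $q<j<N$. There are two cases.

- If $N=\infty$, then $v_j\to-\infty$. Eventually $\lambda_j=\lambda_{\max}>\mu_{\min}=\mu_{j+1}$, which is incompatible with (2) for a positive summable $\pi$.
- If $N<\infty$, then $\lambda_N=0$ and $v_N\le v_{N-1}$. This gives the contradiction
$$\xi=N-\beta_2u(0)-\hat B(v_N)\ge N+\hat A(v_N)-\hat B(v_{N-1})=\xi+1.$$

Thus $v_q$ is strictly increasing, and the rates are monotone. If $N<\infty$, use $\lambda_q=0$ and $\mu_q=\mu_{\max}$ above $N$. In either case $\mu_q-\lambda_q$ is eventually bounded below by a positive constant. The policy is therefore admissible and has the performance of the triple. ∎

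### A.2 Proof of Lemmas 4.1 and 4.2

If $y_k=\infty$, then $r_k=0$ and Lemma 4.1 is trivial. Otherwise, (4) gives

$$-b(\lambda_j)\ge y_j-\lambda_jw_{j+1}\quad(0\le j<k),\qquad c(\mu_j)\ge\mu_jw_j-y_j\quad(1\le j\le k).$$

Multiply by $\pi_j$ and add. The terms containing the $w_j$ cancel by (2), leaving

$$\sum_{j\le k}\pi_jc(\mu_j)-\sum_{j<k}\pi_jb(\lambda_j)\ge-\pi_ky_k. \tag{7}$$

For any $w$, the inequalities $-b(\lambda)\ge A(w)-\lambda w$ and $c(\mu)\ge\mu w-B(w)$ similarly give

$$\sum_{j>k}\pi_jc(\mu_j)-\sum_{j\ge k}\pi_jb(\lambda_j)\ge\pi_kA(w)-\Pr\{Q>k\}D(w). \tag{8}$$

By feasibility, the left sides of (7) and (8) have a nonpositive sum. Hence $\pi_k(A(w)-y_k)\le\Pr\{Q>k\}D(w)$, which proves Lemma 4.1.

For Lemma 4.2, let $k$ minimize $k+r_k$. For $j<k$ we have $r_j\ge k-j>0$, so $y_j<\sup A$ and $w_{j+1}$ is finite. Choose $\lambda_j$ attaining $A(w_{j+1})$ and $\mu_{j+1}$ attaining $B(w_{j+1})$. Since $A(w)\le y_j+\lambda_j(w-w_{j+1})$ for all $w$, we have $\lambda_j>0$.

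Put $\theta=r_k/(1+r_k)$. The definition of $r_k$ gives

$$\sup_w\min_{\lambda,\mu}\{(\lambda-\theta\mu)w+\theta c(\mu)-b(\lambda)\}=\sup_w\{A(w)-\theta B(w)\}\le(1-\theta)y_k.$$

The expression being minimized is affine in $w$. It is continuous and convex in $(\lambda,\mu)$, which ranges over a compact convex set. Under these conditions the minimum and supremum can be interchanged [10]. So there are allowed rates with

$$\lambda=\theta\mu,\qquad\theta c(\mu)-b(\lambda)\le(1-\theta)y_k.$$

Use this $\lambda$ in states $j\ge k$ and this $\mu$ in states $j>k$. Set $\pi_{k+i}=\pi_k\theta^i$ for $i\ge1$ and $\pi_j=\pi_{j+1}\mu_{j+1}/\lambda_j$ for $j<k$, and normalize.

Then (7) is an equality, and the left side of (8) is $\pi_k(\theta c(\mu)-b(\lambda))/(1-\theta)\le\pi_ky_k$. The triple is feasible, and $\mathbb EQ\le k+\theta/(1-\theta)=k+r_k$. ∎

### A.3 Four tools

**Counting steps.** For $z\in\mathbb R$, let $n(z)$ be the number of $k\ge1$ with $w_k\le z$. Equivalently, $n=n(z)$ is the first index with $y_n>A(z)$. For $k<n$,

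$$r_k\ge\frac{y_{n-1}-y_k}{D(z)}\ge\frac{(n-1-k)V}{D(z)}.$$

Since $V\le D(z)$, it follows that

$$\Phi_\kappa\ge(n(z)-1)V/D(z). \tag{9}$$

**Subtracting lines.** Choose slopes $s_c,s_u>0$ and put $\kappa=s_c/s_u$. When only one rate is controlled, take $s_c=s_u$. Define

$$f(\mu)=c(\mu)-c(\nu)-s_c(\mu-\nu),\qquad g(\lambda)=u(\nu)-u(\lambda)+s_u(\lambda-\nu).$$

Since $\mathbb E\lambda_Q=\mathbb E\mu_Q$, the constraint of RELAX$(\kappa)$ is

$$\mathbb Ef(\mu_Q)+\kappa\,\mathbb Eg(\lambda_Q)\le V. \tag{10}$$

**Attaching a tail.** Suppose that positive weights $p_0,\dots,p_k$ satisfy (2) for $q<k$, with $\lambda_q\ge\nu\ge\mu_{q+1}$ and $\mu_0=0$. Put

$$d_c=\sum_{q\le k}p_q(\nu-\mu_q),\qquad d_u=\sum_{q<k}p_q(\lambda_q-\nu).$$

Then $d_c+d_u=\nu p_k$. For $M>0$, set

$$\lambda_q=\nu-\frac{d_u}{M+p_k}\quad(q\ge k),\qquad\mu_q=\nu+\frac{d_c}M\quad(q>k). \tag{11}$$

The ratio of these rates is $M/(M+p_k)$, so the weights continue geometrically with total weight $M$ above $k$. If the rates are allowed, normalization gives a triple with

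$$\mathbb E\lambda_Q=\mathbb E\mu_Q=\nu,\qquad\mathbb EQ\le k+M/p_k. \tag{12}$$

**Rates from a distribution.** Given a positive distribution $\pi$ and numbers $t_q\in[0,1]$, let

$$\delta_q=\frac{\pi_{q+1}}{\pi_q}-1,\qquad\lambda_q=\nu(1+t_q\delta_q),\qquad\mu_{q+1}=\frac{\lambda_q}{1+\delta_q}.$$

These rates satisfy (2), and

$$\pi_q(\lambda_q-\nu)=\nu t_q(\pi_{q+1}-\pi_q),\qquad\pi_{q+1}(\mu_{q+1}-\nu)=-\nu(1-t_q)(\pi_{q+1}-\pi_q). \tag{13}$$

### A.4 Proof of Theorem 4.4

For the controlled functions, $z_c\downarrow\sigma$ and $z_u\downarrow\tau$ as $V\downarrow0$. So $\kappa$ stays in a compact subset of $(0,\infty)$.

Put $w_0=c(\nu)/\nu$ and $L=2+\kappa$. Let $s$ be $\sigma$, $\tau$, or $\max(\sigma,\kappa\tau)$ in the respective problems. Then $w_0\le s<z$. Convexity, together with $H_c(\sigma)=H_u(\tau)=0$ and $H_c(z_c)=H_u(z_u)=V$ for the controlled functions, gives

$$D\le LV\ \text{ on }[s,z],\qquad D(w)\ge\min(1,\kappa)V\,\frac{w-z}{z-s}\ \text{ for }w>z. \tag{14}$$

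In particular, $(z-s)/V\le L\Psi$. Also, for $x\le x'\le z$,

$$D(x')\le\max(D(x),LV)\le LD(x). \tag{15}$$

*Step 1: the relaxed problem.* Let $n=n(z)$. For $1\le k<n$,

$$D(w_k)=A(w_{k+1})-A(w_k)\le\lambda_{\max}(w_{k+1}-w_k).$$

By (15), the integral of $1/D$ over $[w_k,w_{k+1}]$ is at least $1/(L\lambda_{\max})$. Since $w_1>w_0$ by (3), we get $n\le1+L\lambda_{\max}\Psi$.

For the reverse bound, let $m=B'_+(w_0)$. This is the largest rate attaining $B(w_0)$, and it does not depend on $V$. It is positive, because $\mu w_0-c(\mu)$ takes the same value at $0$ and at $\nu$.

For $0\le k\le n$ put $x=\min(w_{k+1},z)$. Then $A(x)\le y_k\le B(w_k)$, so $D(x)\ge m(x-w_k)$. By (15), the integral of $1/D$ over $[w_k,x]$ is at most $L/m$. Hence $\Psi\le(n+1)L/m$.

Finally, $y_n>A(z)$ and (14) give

$$r_n\le\sup_{w>z}\frac{\lambda_{\max}(w-z)}{D(w)}=O(\Psi).$$

By (9), $(n-1)/L\le\Phi_\kappa\le n+r_n$. Therefore $1+Q^*_\kappa=\Theta(1+\Psi)$.

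For small $V$, the always empty queue is infeasible in the original problem. Since the optimum is attained and $Q^*$ is nonincreasing, $Q^*=\Omega(1)$. This proves the theorem for one controlled rate, and the lower bound for joint control.

*Step 2: meeting both constraints.* Take an optimal policy for RELAX$(\kappa)$ from Lemma 3.3. Its distribution is unimodal, with $\pi_0>0$. Let $k$ be a mode. Since $\pi$ is nondecreasing up to $k$, we have $k\le2Q^*_\kappa$. Markov's inequality gives $1/\pi_k\le4Q^*_\kappa+2$.

Use (10) with $s_c=z_c$ and $s_u=z_u$. Then $\min f=\min g=-V$, so $\mathbb Ef^+$ and $\mathbb Eg^+$ are at most $CV$.

For $q<k$ we have $\lambda_q\ge\mu_{q+1}>0$. If both rates lie on the same side of $\nu$, multiply them by the common factor that brings the nearer one to $\nu$. This preserves (2), keeps the rates allowed, and increases neither $f^+$ nor $g^+$. We may thus assume that $\lambda_q\ge\nu\ge\mu_{q+1}$ for $q<k$.

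Attach the tail (11) to $p_q=\pi_q$, $q\le k$. The supporting lines at $\nu$ give, for all allowed rates,

$$f(\mu)\ge(z_c-\sigma)(\nu-\mu),\qquad g(\lambda)\ge(z_u-\tau)(\lambda-\nu).$$

Hence $d_c\le CV/(z_c-\sigma)$ and $d_u\le CV/(z_u-\tau)$. The same inequalities show that minimizers $\mu^\circ$ of $f$ and $\lambda^\circ$ of $g$ satisfy

$$\mu^\circ-\nu\ge\frac V{z_c-\sigma},\qquad\nu-\lambda^\circ\ge\frac V{z_u-\tau}.$$

For $M\ge C$, the tail rates therefore lie in $[\nu,\mu^\circ]$ and $[\lambda^\circ,\nu]$, where $f$ and $g$ respectively are nonpositive. The total weight is at least $M$. By (12), the new triple has

$$\overline C-c(\nu)\le CV/M,\qquad u(\nu)-\overline U\le CV/M,\qquad\mathbb EQ\le2Q^*_\kappa+M(4Q^*_\kappa+2).$$

Now mix in, with weight $V/(2c(\mu_{\max}))$, a fixed constant-rate triple with $\nu<\lambda<\mu$. Its utility exceeds $u(\nu)$ by a fixed amount. For a large enough constant $M$, the mixture meets both constraints. Its mean is $O(1+Q^*_\kappa)=O(1+\Psi)$. ∎

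### A.5 Proof of Theorem 4.5(a)

*Lower bound.* Fix $0<a'<a$. In (10), use the derivative at $\nu$ where it exists. At a corner, use a slope strictly between the one-sided derivatives and close to $\sigma$ or $\tau$, respectively. We can choose these slopes and finite numbers $0<a_c'<a_c$, $0<a_u'<a_u$ so that

$$\min_{0\le t\le1}\{(1-t)^\alpha a_c'+t^\alpha\kappa a_u'\}>a'.$$

For small $\delta>0$, the allowed rates within $\delta$ of $\nu$ satisfy $f(\mu)\ge a_c'|\mu-\nu|^\alpha$ and $g(\lambda)\ge a_u'|\lambda-\nu|^\alpha$. At all other allowed rates, including $\mu=0$, the functions $f$ and $g$ are bounded below by a positive constant.

Consider a feasible triple and put $\psi_q=\pi_q^{1/\alpha}$. Call the edge $(q,q+1)$ *regular* if both $\lambda_q$ and $\mu_{q+1}$ are within $\delta$ of $\nu$. On such an edge, (2) gives

$$\pi_{q+1}=(1+O(\delta))\pi_q,\qquad\alpha\nu|\psi_{q+1}-\psi_q|=(1+O(\delta))\,\psi_q|\lambda_q-\mu_{q+1}|.$$

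For $\delta$ small enough, it follows that

$$\pi_{q+1}f(\mu_{q+1})+\kappa\pi_qg(\lambda_q)\ge a'(\alpha\nu)^\alpha|\psi_{q+1}-\psi_q|^\alpha. \tag{16}$$

On an irregular edge, both endpoint probabilities are at most $CV$. Indeed, (10) gives this bound at each endpoint whose rate is far from $\nu$. If the other rate is near $\nu$, then (2) gives the bound at the other endpoint. Also $\pi_0\le CV$.

Let $\chi$ interpolate the values $\chi_q=(\psi_q-(CV)^{1/\alpha})^+$ linearly. It vanishes at $0$ and on the irregular edges. By (10), (16), and convexity of $x^\alpha$,

$$\int|\chi'|^\alpha\le\frac V{a'(\alpha\nu)^\alpha},\qquad\int x\chi^\alpha\le\sum_qq\chi_q^\alpha\le\mathbb EQ.$$

For the lower bound we may assume that $\mathbb EQ=O(V^{-1/\alpha})$. With $T=V^{-(1+1/\alpha)/2}$, Minkowski's and Markov's inequalities give

$$1\ge\Big(\sum_q\chi_q^\alpha\Big)^{1/\alpha}\ge\Pr\{Q\le T\}^{1/\alpha}-((T+1)CV)^{1/\alpha}\to1.$$

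The $L^\alpha$ distance between $\chi(x)$ and $\chi_{\lfloor x\rfloor}$ is at most $\|\chi'\|_\alpha\to0$. Hence $\int\chi^\alpha\to1$. Normalizing $\chi$ and using the definition of $K_\alpha$, we get

$$\mathbb EQ\ge(1-o(1))K_\alpha\nu(a'/V)^{1/\alpha}.$$

Now let $a'\uparrow a$.

*Upper bound.* Translation, cutoff, and mollification show that nonnegative $\chi\in C_c^\infty(0,\infty)$ suffice in the definition of $K_\alpha$. Given such a $\chi$, let $\varphi$ be the probability density proportional to $\chi^\alpha+\epsilon x^{2\alpha}e^{-x}$.

Write $X=\int x\varphi$ and $I=\int|\varphi'|^\alpha\varphi^{1-\alpha}$. The functional $I$ is convex and homogeneous of degree one, hence subadditive. We can therefore make $XI^{1/\alpha}$ arbitrarily close to $K_\alpha$. Moreover,

$$|\varphi'/\varphi|\le C(1+1/x),\qquad\varphi\le Cx^{2\alpha}e^{-x}.$$

For a large real number $n$, take $\pi_q$ proportional to $\varphi(n^{-1/2}+q/n)$. These bounds and dominated convergence of Riemann sums give, as $n\to\infty$,

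$$\sup_q|\delta_q|\to0,\qquad\pi_0=O(n^{-\alpha-1}),\qquad\mathbb EQ\sim nX,\qquad\sum_q\pi_q|\delta_q|^\alpha\sim In^{-\alpha}.$$

Use the rates (13) with $t_q=t$, the minimizer defining $a$. We have $t=0$ if $a_u=\infty$ and $t=1$ if $a_c=\infty$, so an uncontrolled rate stays at $\nu$. The throughput is $\nu(1-t\pi_0)$. With $\eta=\nu^\alpha In^{-\alpha}$,

$$\overline C-c(\nu)=((1-t)^\alpha a_c+o(1))\eta,\qquad u(\nu)-\overline U=(t^\alpha a_u+o(1))\eta.$$

For joint control with $t=0$, we have $\overline U=u(\nu)$ exactly. For joint control with $t>0$, the function $u$ is differentiable at $\nu$. In that case fix $\epsilon'>0$ and multiply all rates by $1+e$, where $e=(t^\alpha a_u+\epsilon')\eta/(\tau\nu)$.

This leaves $\pi$ unchanged. All positive rates tend uniformly to $\nu$, so utility rises by $(\tau+o(1))\nu e$ and cost rises by at most $(\sigma+o(1))\nu e$. For large $n$, then, $\overline U\ge u(\nu)$ and $\overline C-c(\nu)\le(a+\kappa_0\epsilon'+o(1))\eta$.

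In all cases, for any $a''>a$ we obtain a feasible triple by choosing $n$ with $a''\eta=V$. Its mean is asymptotic to $XI^{1/\alpha}\nu(a''/V)^{1/\alpha}$, which proves the upper bound.

*The constant.* If the density $\chi^\alpha$ has supremum $h$, its mean is at least $1/(2h)$. Hölder's inequality gives $\alpha\|\chi'\|_\alpha\ge\int|(\chi^\alpha)'|\ge2h$. Thus $K_\alpha\ge1$.

For $\alpha=2$ we use a classical fact [12]: the minimum of $\int(\chi'^2+x\chi^2)$, subject to $\chi(0)=0$ and $\int\chi^2=1$, is $\zeta$. It is attained by a multiple of $\mathrm{Ai}(x-\zeta)$.

With $X=\int x\chi^2$ and $Y=\int\chi'^2$, minimizing over dilations gives $\min_{s>0}(Y/s^2+sX)=3(X^2Y/4)^{1/3}$. So $\inf X^2Y=4\zeta^3/27$, and $K_2=4(\zeta/3)^{3/2}$. ∎

### A.6 Proof of Theorem 4.5(b)

*Lower bound.* Take $\kappa=\kappa_0$. There is an interval $[s_-,s_+]\subset[0,\infty)$ of length $\Delta$ on which $H_c(w)=H_u(w/\kappa_0)=0$. On it, $D=V$ and $B$ has slope $\nu$.

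If $k=0$ or $w_k<s_-$, then $y_k\le B(s_-)$. If $k\ge1$ and $w_k\in[s_-,s_+]$, then $y_k=y_{k-1}+V$. So $n=n(s_+)$ satisfies

$$B(s_-)+nV\ge y_n>A(s_+)=B(s_-)+\nu\Delta-V.$$

By (9), $\Phi\ge\nu\Delta/V-2$. Hence $Q^*\ge\nu\Delta/(2V)-1$.

*Upper bound.* Let $\pi$ grow by the factor $1+\epsilon$ for $j$ steps, stay at a height $h$ for $N$ steps, and then fall by the factor $1+\epsilon$ forever. For fixed $\epsilon$ and $j$, we have $h\sim1/N$ and $\mathbb EQ\sim N/2$ as $N\to\infty$.

In (13), take $t_q=t_\uparrow$ on the rising part and $t_q=t_\downarrow$ on the falling part. All positive rates are within $\nu\epsilon$ of $\nu$, and $\pi_0=(1+\epsilon)^{-j}h$. Summing (13) gives, for the controlled functions,

$$\overline C-c(\nu)=\nu h\,[(1-t_\downarrow)c'_+(\nu)-(1-t_\uparrow)c'_-(\nu)+e_1],$$

$$\overline U-u(\nu)=\nu h\,[t_\uparrow u'_+(\nu)-t_\downarrow u'_-(\nu)+e_2].$$

The errors $e_1,e_2$ can be made arbitrarily small, uniformly in $N$, by taking $\epsilon$ small and then $j$ large. We use three choices.

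- With $t_\uparrow=t_\downarrow=0$, the arrival rate is $\nu$ and the excess cost is close to $\nu h\Delta_c$.
- With $t_\uparrow=t_\downarrow=1$, the service rate is $\nu$ and the utility loss is close to $\nu h\Delta_u$.
- For joint control, take $t_\uparrow=1$ and $t_\downarrow$ slightly below $u'_+(\nu)/u'_-(\nu)$. Then $\overline U\ge u(\nu)$ and the excess cost is close to $\nu h\kappa_0\Delta_u$.

For any $\epsilon'>0$ and small $V$, one of these choices is feasible with $N=\lceil(1+\epsilon')\nu\Delta/V\rceil$. This proves (b). Together with $\nu\Delta/V-2\le\Phi\le2Q^*$, it also gives $Q^*/\Phi\to1/2$. ∎

### A.7 Proof of Theorem 4.5(c)

*Lower bound.* We refine the geometric growth argument of [14]. In (10), use the slopes of the affine pieces or supporting lines in the hypothesis. Then $f,g\ge0$, with $f>0$ below $\mu_-$ and $g>0$ above $\lambda_+$.

For fixed $\epsilon\in(0,\mu_-)$, all allowed rates satisfy $\mu\ge\mu_--\epsilon-Cf(\mu)$ and $\lambda\le\lambda_++\epsilon+Cg(\lambda)$. By (2) and (10),

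$$\pi_0\le CV,\qquad(\mu_--\epsilon)\pi_{q+1}\le(\lambda_++\epsilon)\pi_q+CV.$$

Thus $\Pr\{Q\le k\}\le CV\rho_\epsilon^k$, where $\rho_\epsilon=(\lambda_++\epsilon)/(\mu_--\epsilon)$. Summing the tail probabilities gives $\mathbb EQ\ge\log(1/V)/\log\rho_\epsilon-O(1)$. Now let $\epsilon\downarrow0$.

*Upper bound.* Let $\rho=\lambda_+/\mu_->1$. Use the rates $\lambda_+$ and $\mu_-$ on the first $k$ edges, with weights $p_q=\rho^{q-k}$.

If service is controlled, attach the tail (11) with a large constant $M$. For a function that is affine near $\nu$, the tail rate then lies in its affine piece. If $\lambda_+=\nu$, then $d_u=0$. If $\mu_-=\nu$, then $d_c=\nu p_0$. By (12), $\overline U=u(\nu)$ and $\overline C-c(\nu)=\mathbb Ef=O(p_0)$.

For $\lambda$-CHOICE, use a fixed tail arrival rate below $\nu$ in the affine piece. The utility loss is then $\tau\nu\pi_0=O(p_0)$.

In both cases, some $k=\log(1/V)/\log\rho+O(1)$ is feasible, and $\mathbb EQ\le k+O(1)$. ∎

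### A.8 Proof of Theorem 5.1

*Necessity.* With one controlled rate,

$$V\Psi(V)=\int_{c(\nu)/\nu}^{z}\frac{V\,dw}{V+H_c(w)+H_u(w)}$$

is nondecreasing in $V$, because the integrand and $z$ are nondecreasing. Define

$$G(V)=\sup_{0<t\le1}tQ^*(tV)=\frac1V\sup_{0<v\le V}vQ^*(v).$$

By Theorem 4.4, $G$ is finite and $G=\Theta(Q^*)$. The two expressions show that $G$ is moderate. For $\lambda$-CHOICE, $H_u(w)\le\lambda_{\max}(\tau-w)$ on $[0,\tau]$, so $\Psi=\Omega(\log(1/V))$.

*Sufficiency.* Given a moderate $G$, put

$$x(v)=v+\inf_{0<t\le1}\frac{1+v/t}{G(t)}\qquad(v\ge0).$$

This function is continuous, concave, and strictly increasing. Treating $t\ge v$ and $t<v$ separately shows that $x(v)\ge1/G(v)$ on $(0,1]$. Taking $t=v$ shows that $x(v)\le(2+G(1))/G(v)$ there.

Let $\nu=x(1)$. Define $F$ to be zero on $[0,x(0)]$ and the inverse of $x$ on $[x(0),\nu]$. It is continuous, convex, and nondecreasing. For $V\le1$, the largest $p$ with $\max_y\{py-F(y)\}\le V$ is

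$$P=\inf_{0<y\le\nu}\frac{V+F(y)}y\in\left[\frac V{x(V)},\frac{2V}{x(V)}\right].$$

The upper bound comes from $y=x(V)$. The lower bound is clear for $y\le x(V)$, and follows from convexity for $y>x(V)$. Thus $P/V=\Theta(G)$.

For $\mu$-CHOICE take $c(\mu)=\mu+F((\mu-\nu)^+)$ on $[0,2\nu]$. Then $c(\nu)/\nu=1$, $z=1+P$, and $V\le D\le2V$ on $[1,z]$. Theorem 4.4 gives $Q^*=\Theta(G)$.

For $\lambda$-CHOICE take $u(\lambda)=1+\lambda-F((\nu-\lambda)^+)$ on $[0,2\nu]$. Again $z=1+P$, and now $H_u(w)=\nu(1-w)$ on $[0,1]$. Hence $Q^*=\Theta(\log(1/V)+G)$, which is $\Theta(G)$ by hypothesis. ∎

### A.9 Proof of Proposition 5.2

Put $f(\mu)=c(\mu)-\sigma\mu$ and $\ell=\log(1/V)/\log(\bar\mu/\nu)$. The constraint is $\mathbb Ef(\mu_Q)\le V$, and $f(\mu)\ge\bar\Delta(\mu-\bar\mu)^+$. Multiplying (2) by $q+1$ and summing gives

$$(\bar\mu-\nu)\mathbb EQ=\nu-\mathbb E[Q(\mu_Q-\bar\mu)]. \tag{17}$$

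An optimal admissible policy from Lemma 3.3 has $\mu_q\ge\bar\mu$ for all $q\ge1$. Otherwise, the states with smaller rates form an initial segment. Raising those rates to $\bar\mu$ strictly lowers the mean. It also lowers the probabilities of all later states, so it does not increase $\mathbb Ef$.

Consequently $\Pr\{Q\ge j\}\le(\nu/\bar\mu)^j$. For fixed $\epsilon\in(0,1)$,

$$\mathbb E[Q(\mu_Q-\bar\mu)]\le\frac{(1+\epsilon)\ell V}{\bar\Delta}+\mu_{\max}\mathbb E[Q;Q>(1+\epsilon)\ell]=\frac{(1+\epsilon)\ell V}{\bar\Delta}+o(V).$$

Conversely, let $k=\lfloor(1-\epsilon)\ell\rfloor$. Serve at rate $\bar\mu$ in states $1,\dots,k$ and at rate $\bar\mu+e$ above $k$. Uniformly in the allowed $e\ge0$, we have $\Pr\{Q>k\}=\Omega(V^{1-\epsilon})$.

By continuity, we can choose $e$ with $\Pr\{Q>k\}f(\bar\mu+e)=V$, and then $e\to0$. For this feasible policy,

$$\mathbb E[Q(\mu_Q-\bar\mu)]\ge ke\Pr\{Q>k\}=\frac{kV}{\bar\Delta+o(1)}.$$

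Insert both estimates in (17) and let $\epsilon\downarrow0$. ∎

### A.10 Proof of Theorem 6.3

Put $p_0=1-c(\nu)/(\nu z_c)$ and

$$D_c(p)=V+H_c(z_c(1-p)),\qquad D_u(p)=V+H_u(z_u(1-p)).$$

These functions are convex, are at least $V$, and equal $2V$ at $p=0$. Let $D_{\max}=\max(D_c,D_u)$. By Theorem 4.4 and a change of variables, the values of $\mu$-CHOICE, $\lambda$-CHOICE, and $\lambda\mu$-CHOICE have the orders of

$$J_c=1+\int_0^{p_0}\frac{dp}{D_c},\qquad J_u=1+\int_0^1\frac{dp}{D_u},\qquad J=1+\int_0^{p_0}\frac{dp}{D_{\max}}.$$

Clearly $J\le\min(J_c,J_u)$, which is the first claim.

Let $T=\log(1/V)$. If $p_0\le JV\sqrt T$, then $J_c\le1+J\sqrt T$. Otherwise, some $p\in[JV,JV\sqrt T]$ satisfies

$$D_{\max}(p)\ge\frac{p\log T}{2J},$$

since if none did, the integral over this interval would exceed $J$. For small $V$, this gives $D_{\max}(p)\ge4V$.

Choose $i\in\{c,u\}$ with $D_i(p)=D_{\max}(p)$. By convexity, for $p'\ge p$,

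$$D_i(p')\ge\frac{p'}p\,(D_i(p)-2V)\ge\frac{p'\log T}{4J}.$$

Since $p\ge V$, we obtain

$$J_i\le1+\frac pV+\frac{4J\log(1/p)}{\log T}\le1+J\sqrt T+\frac{4JT}{\log T}.$$

In both cases $\min(J_c,J_u)=O(JT/\log T)$, which is the second claim.

The ratio is $\Theta(1)$ in the setting of Corollary 6.1. For the other extreme, take $\nu=1$, $u(\lambda)=\lambda$ on $[0,2]$, and

$$c(\mu)=\mu\quad(0\le\mu\le1),\qquad c(\mu)=\mu+e^{-1/(\mu-1)}\quad(1<\mu\le3/2).$$

This cost is convex. The estimate for $P$ in Appendix A.8, applied with $F(y)=e^{-1/y}$, gives $z_c-1=\Theta(VT)$. Hence $p_0=\Theta(VT)$, and $V\le D_c\le2V$ on $[0,p_0]$.

Also $H_u(w)=|w-1|$, so $D_u(p)=\Theta(V+p)$ uniformly on $[0,1]$. Therefore $J_c=\Theta(T)$, $J_u=\Theta(T)$, and $J=\Theta(\log T)$. ∎
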